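\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathcal{E}}
\newcommand{\en}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Control of supercritical fractional Schr\"odinger equations]{Energy-supercritical fractional Schr\"odinger equations on compact manifolds: Exact controllability of weak solutions under a multiplier condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Exact controllability, stabilization, fractional Schr\"odinger equation, supercritical nonlinearity, weak solutions}

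\begin{abstract}
We study the defocusing Schr\"odinger equation of order $\sigma>1$ with a polynomial nonlinearity on a compact connected Riemannian manifold without boundary. The dimension $d$ and the degree are arbitrary. This includes the energy-supercritical range, so we work with weak solutions that satisfy the energy inequality. The control acts on an open set outside which some vector field is strictly expanding. This multiplier condition is stronger than the geometric control condition, but on every manifold it holds for sets of arbitrarily small volume. If $\sigma$ is not an even integer, we prove that every state of finite energy can be steered to zero, or to any smooth state, in any positive time, along such a solution. Null controllability holds in a time independent of the data if $\sigma=2$ and the vector field is a gradient, or if $\sigma$ is even and the uncontrolled region consists of small cells. No unique continuation property is assumed. For non-even $\sigma$ and data in $H^s$, $s>d/2$, the geometric control condition alone gives global exact controllability in any time.
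\end{abstract}
\maketitle

\section{Introduction}

\subsection{Presentation of the model}
Schr\"odinger equations with a fractional power of the Laplacian go back to Laskin \cite{Laskin}, and they form a family that contains the classical and the fourth-order equations. We consider
\begin{equation}\label{free}
i\partial_tu+\Lambda_g^\sigma u+P'(|u|^2)u=0,\qquad \Lambda_g=\sqrt{-\Delta_g},\quad \sigma>1,
\end{equation}
on a smooth, compact, connected Riemannian manifold $(M,g)$ without boundary, of any dimension $d\ge1$. Unless otherwise stated, $P$ is a real polynomial of degree $m\ge2$, with $P(0)=0$ and positive leading coefficient. We put $q=2m$. The energy space and the energy are
\[
\E=H^{\frac\sigma2}(M)\cap L^q(M),\qquad E(u)=\int_M|\Lambda_g^{\frac\sigma2}u|^2dx+\int_MP(|u|^2)\,dx,
\]
and we measure the size of a state by
\[
\en(u)=\|u\|_{H^{\sigma/2}}^2+\|u\|_{L^q}^q .
\]
The equation is \emph{energy-supercritical} if $d>\sigma$ and $q>2d/(d-\sigma)$. For given $\sigma$ and $P$, this is the case in all but finitely many dimensions.

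\subsection{Setting of the problem}
Given an open set $\omega\subset M$, the controlled system is
\begin{equation}\label{ctrl}
\begin{cases}
i\partial_tu+\Lambda_g^\sigma u+P'(|u|^2)u=h,&\text{on }M\times(0,T),\\
u(x,0)=u_0(x),&x\in M.
\end{cases}
\end{equation}
No well-posedness theory in $\E$ is available in the supercritical range. We therefore use the analogue of Leray's solutions. We write $(u,v)=\operatorname{Re}\int_Mu\bar v\,dx$, also for duality pairings.

\begin{defin}\label{def}
A \emph{control} is a function $h\in L^\infty(0,T;\E)$ that vanishes outside a compact subset of $\omega$. A \emph{weak solution} is a function $u\in L^\infty(0,T;\E)\cap C([0,T];L^2(M))$ that solves \eqref{ctrl} in the sense of distributions. It is \emph{admissible} if, for every $t\in[0,T]$,
\begin{equation}\label{enineq}
E(u(t))\le E(u_0)+2\int_0^t\big(\Lambda_g^\sigma u+P'(|u|^2)u,\,-ih\big)\,dt'.
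\end{equation}
We say that $u_0$ \emph{can be steered to $u_1$ in time $T$} if there are a control and an admissible solution with $u(T)=u_1$.
\end{defin}

An admissible solution coincides with the smooth solution whenever the latter exists (Remark \ref{ws}). We address two questions.

\medskip
\noindent\textbf{Exact control problem:} Can every state in $\E$ be steered to a prescribed target, and how long does this take?

\medskip
\noindent\textbf{Stabilization problem:} Does a damping supported in $\omega$ give exponential decay in $\E$?

\subsection{State of the art}
Recall that $\omega$ satisfies the \emph{geometric control condition} (GCC) if every geodesic of $M$ meets $\omega$. It implies observability of the linear equation in any time, for every $\sigma>1$ \cite{Macia}.

\subsubsection{Previous results for subcritical equations}
For $\sigma=2$, Dehman, G\'erard and Lebeau \cite{DGL} proved stabilization and large-time exact controllability on surfaces, under (GCC) and a unique continuation assumption. Laurent \cite{Laurent} treated the cubic equation on some three-dimensional manifolds, and Loyola \cite{Loyola} removed the unique continuation assumption for subcritical equations in dimensions two and three. Le Balc'h and Martin \cite{LBM} obtained uniform decay for the cubic equation on tori of dimension at most three. In these works the control time depends on the size of the data. Niu and Xiang \cite{NX} recently proved global controllability in arbitrary time for the cubic equation on the circle.

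Capistrano-Filho and Pampu \cite{CP} extended \cite{DGL} to $\sigma\ge2$ and $d<[\sigma]+1$, using the Strichartz estimates of Dinh \cite{Dinh}. They asked whether well-posedness and control results hold for $d\ge[\sigma]+1$ (their Problem $\mathcal A$), and whether (GCC) alone suffices (their Problem $\mathcal C$). For the first question they suggested proving bilinear Strichartz estimates. Song, Zheng and Zhou \cite{SZZ} followed this route for a cubic fourth-order equation on $\mathbb S^5$.

\subsubsection{Previous results for supercritical equations}
A route through uniform well-posedness cannot cover all dimensions. Already for $\sigma=2$, supercritical equations are unstable in the energy space \cite{Thomann}, and smooth defocusing solutions can blow up. See \cite{MRRS} for Euclidean space and the preprint \cite{OAI} for a torus.

Some decay results do not need a growth restriction. Aloui, Ibrahim and Nakanishi \cite{AIN} used Morawetz estimates to prove exponential decay for damped Klein--Gordon equations with nonlinearities of arbitrary growth. See also \cite{CCOSV} for the $L^2$ decay of weak solutions of damped Schr\"odinger equations. However, decay alone does not give exact controllability here. The usual last step is a fixed point argument near zero, and a supercritical nonlinearity is not a perturbation, however small the energy is. For the Navier--Stokes equations, Coron, Marbach and Sueur \cite{CMS} control Leray solutions exactly, but there viscosity provides regular times. We know of no earlier exact controllability result in the energy space for an energy-supercritical Schr\"odinger equation, even for small data.

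\subsection{Main results}
We use the classical multiplier condition, in its Riemannian form (see \cite{Yao}).

\medskip
\noindent$(\mathcal M)$\quad There is a smooth real vector field $X$ on $M$ such that $g(\nabla_\xi X,\xi)>0$ for all $x\in M\setminus\omega$ and all $\xi\in T_xM\setminus\{0\}$.
\medskip

It implies (GCC), because the bounded function $g(X,\dot\gamma)$ increases at a definite rate while a unit speed geodesic $\gamma$ stays outside $\omega$. For large data and even $\sigma$ we need slightly more.

\medskip
\noindent$(\mathcal M^+)$\quad One of the following holds:
\begin{itemize}
\item[(a)] $\sigma\notin2\mathbb N$ and $(\mathcal M)$ holds;
\item[(b)] $\sigma=2$ and $(\mathcal M)$ holds with a gradient field $X=\nabla\phi$;
\item[(c)] $\sigma\in2\mathbb N$ and $M\setminus\omega$ is a finite union of disjoint compact sets of diameter less than a constant $\ell_0=\ell_0(M,g,\sigma,P)>0$, fixed in Section \ref{sec4}.
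\end{itemize}

Case (c) also implies $(\mathcal M)$. Condition $(\mathcal M)$ holds, with a gradient field, for every neighborhood of the equator of $\mathbb S^d$, and for every neighborhood of the faces of a fundamental cube of $\mathbb T^d$. One takes $\phi=-|x_{d+1}|$ and $\phi=|x|^2$ outside $\omega$, respectively. On any $M$ and for any $\sigma$, every neighborhood of the $(d-1)$-skeleton of a fine triangulation satisfies $(\mathcal M^+)$. Thus $\omega$ may have arbitrarily small volume.

\begin{teo}[Stabilization]\label{T1}
Assume $(\mathcal M^+)$. There are a real function $a\in C_c^\infty(\omega)$ and constants $C,c>0$ such that, for every $u_0\in\E$, system \eqref{ctrl} with the feedback $h=-ia^2u$ has a global admissible solution satisfying
\[
\en(u(t))\le Ce^{-ct}\en(u_0),\qquad t\ge0 .
\]
\end{teo}

The next theorem replaces the missing fixed point argument. It requires only the mass to be small, and the energy may be arbitrarily large.

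\begin{teo}[Controllability for small mass]\label{T2}
Let $\sigma>1$ and assume $(\mathcal M)$. For every $T>0$ there is $\delta>0$ such that every $u_0\in\E$ with $\|u_0\|_{L^2}\le\delta$ can be steered to $0$ in time $T$.
\end{teo}

Our main result removes all smallness assumptions.

\begin{teo}[Global controllability]\label{T3}
Assume $(\mathcal M^+)$. There is $T_0\ge0$, depending only on $(M,g)$, $\omega$, $\sigma$ and $P$, with
\[
T_0=0\quad\text{if }\sigma\notin2\mathbb N,
\]
such that the following statements hold for every $T>T_0$.
\begin{itemize}
\item[(i)] Every $u_0\in\E$ can be steered to $0$ in time $T$.
\item[(ii)] If $\sigma\notin2\mathbb N$, every $u_0\in\E$ can be steered to every $u_1\in C^\infty(M)$ in time $T$.
\item[(iii)] For all $u_0,u_1\in\E$ there are a control and a weak solution of \eqref{ctrl} with $u(T)=u_1$, such that both $u$ and its time reversal $\overline{u(T-\cdot)}$ are admissible on $[0,T/2]$.
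\end{itemize}
\end{teo}

For regular data we need neither weak solutions, nor $(\mathcal M)$, nor the defocusing sign.

\begin{teo}[Regular data]\label{T4}
Let $\sigma>1$, $\sigma\notin2\mathbb N$, and $s>d/2$. Let $P$ be any real polynomial, and let $\omega$ satisfy (GCC). For all $T>0$ and $u_0,u_1\in H^s(M)$ there is $h\in L^\infty(0,T;H^s(M))$, supported in $\omega$, such that the unique solution of \eqref{ctrl} in $C([0,T];H^s(M))$ exists and satisfies $u(T)=u_1$.
\end{teo}

\begin{rem}
Theorems \ref{T1}--\ref{T3} answer the control part of Problem $\mathcal A$ of \cite{CP} in every dimension, for the regions described above. They assert the existence of a solution with the stated properties, and make no claim of uniqueness. Theorem \ref{T4} answers Problem $\mathcal C$ of \cite{CP}, in arbitrary time, for $\sigma\notin2\mathbb N$ and $s>d/2$. This includes the energy space when $d<\sigma$.
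\end{rem}

\subsection{Heuristic and structure of the paper}
The main idea is to use the control to make a weak solution smooth. Write $u=v+w$, where $v$ is a small smooth solution and $w$ is rough, and apply the feedback $h=-i\kappa a^2w$. Waves of frequency $\lambda$ travel at a speed of order $\lambda^{\sigma-1}$, so those with $\lambda^{\sigma-1}\gg\kappa$ should be absorbed at a rate of order $\kappa$. A Morawetz multiplier proves this without any estimate on the size of the nonlinearity, whose top-order term has a good sign. After a time of order $1/\kappa$ we move the low frequencies of $w$ into $v$, increase $\kappa$, and repeat. The gains grow polynomially while $w$ decays geometrically. Hence $w$ disappears in finite time and leaves a small smooth state, to which the linear theory applies.

For large data and $\sigma\notin2\mathbb N$ we use the nonlocality of $\Lambda_g^\sigma$. A large profile $\varphi$ placed in $\omega$ exerts the force $\Lambda_g^\sigma\varphi$ outside $\omega$, and these forces are dense. One short pulse therefore removes almost all the mass. During the pulse, a strong potential prevents the rough part of the solution from drawing energy from $\varphi$.

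Several ingredients are borrowed. Relative energies for supercritical equations are used in \cite{Struwe}, and Morawetz multipliers are combined with damping in \cite{AIN,LBM}. The idea of keeping the nonlinearity inside a Carleman-type identity, used in case (b), is from \cite{LBM}. Increasing gains on shrinking intervals are familiar from parabolic control \cite{LR,CN}. The density of nonlocal forces is a form of the approximation property of \cite{DSV,GSU}, and we prove it by the heat semigroup argument of \cite{FGKU}. The new points are the regularization scheme, the reduction to small mass, and the use of nonlocal pulses on weak solutions.

The paper is organized as follows.

\smallskip
-- Section \ref{sec2} fixes the notation and constructs admissible solutions.

\smallskip
-- Section \ref{sec3} contains the high-frequency decay estimate and the unique continuation property of $\Lambda_g^\sigma$.

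\smallskip
-- Section \ref{sec4} proves Theorem \ref{T1}, and Section \ref{sec5} proves Theorems \ref{T2}--\ref{T4}.

\smallskip
-- Section \ref{sec6} discusses what remains open.

\section{Preliminaries}\label{sec2}

\subsection{Notation and pseudo-differential operators}
We write $\|\cdot\|$ for the $L^2$ norm, and $\|w\|_{H^r}=\|(1-\Delta_g)^{r/2}w\|$. We identify $\mathbb C$ with $\mathbb R^2$, so that $z\cdot z'=\operatorname{Re}(z\overline{z'})$. Put
\[
L=\Lambda_g^\sigma,\qquad F(z)=P(|z|^2),\qquad N(z)=P'(|z|^2)z=\tfrac12\nabla F(z).
\]
With the \emph{force} $f=-ih$, equation \eqref{ctrl} reads
\begin{equation}\label{eq}
\partial_tu=i\big(Lu+N(u)\big)+f .
\end{equation}
Adding the inequalities \eqref{enineq} shows that a finite concatenation of admissible solutions is admissible. If $u$ solves \eqref{ctrl} with control $h$, then $\overline{u(T-\cdot)}$ solves the same equation with control $\overline{h(T-\cdot)}$.

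By Seeley's theorem, $\Lambda_g^\rho$ is, for $\rho>0$, a classical pseudo-differential operator with principal symbol $|\xi|^\rho$. We also use G\aa rding's inequality: if a classical operator $B$ of order $\rho>0$ has a positive principal symbol, then $(Bw,w)\ge c\|w\|_{H^{\rho/2}}^2-C\|w\|^2$. See \cite{Taylor} for both facts. For a real $a\in C^\infty(M)$ we have
\begin{equation}\label{double}
2(\Lambda_g^\rho w,a^2w)=2(\Lambda_g^\rho(aw),aw)+([a,[a,\Lambda_g^\rho]]w,w),
\end{equation}
and the double commutator has order $\rho-2$.

For $\lambda\ge1$ let $S_\lambda=\exp(\lambda^{-2}\Delta_g)$. This operator is a contraction on $L^q$, and $1-e^{-x^2}\le x$ for $x\ge0$. Hence, for $j\ge0$,
\begin{equation}\label{smooth}
\begin{gathered}
\|S_\lambda w\|_{H^j}\le C_j\lambda^j\|w\|,\qquad \|(1-S_\lambda)w\|_{H^{-1}}\le\lambda^{-1}\|w\|,\\
\en((1-S_\lambda)w)\le2^q\en(w).
\end{gathered}
\end{equation}

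\subsection{Cauchy problem and admissible solutions}
A Galerkin approximation would destroy the multiplier identities, so we add higher-order dispersion instead. Fix an integer $k>\max(d,\sigma)/2$. For $0\le\eps\le1$ put
\[
L_\eps=L+\eps\Lambda_g^{2k},\quad E_\eps(u)=(L_\eps u,u)+\int_MF(u)\,dx,\quad \en_\eps(u)=\en(u)+\eps\|u\|_{H^k}^2 .
\]
Fix $C_*$ such that $E_\eps+C_*\ge1$ and $1+\en_\eps\le C(E_\eps+C_*)$ for all $\eps$. By interpolation,
\begin{equation}\label{epsint}
\eps\|u\|_{H^{k-1/2}}^2\le\eps^{\frac1{2k}}\en_\eps(u).
\end{equation}

From now on $\eps$ runs through a sequence that tends to $0$. A \emph{good approximation} of $y\in\E$ is a family of smooth functions with $y^\eps\to y$ in $\E$ and $\eps\|y^\eps\|_{H^k}^2\to0$. An example is $y^\eps=S_\lambda y$ with $\lambda=\eps^{-1/(4k)}$. For time-dependent functions we require these limits to be uniform in time.

\begin{lemma}\label{exist}
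Let $a,V\in C^\infty(M)$ be real and let $\kappa\ge0$. Let $u_0^\eps$ and $f_0^\eps$ be good approximations of $u_0\in\E$ and $f_0\in C([0,\tau];\E)$. Then
\begin{equation}\label{reg}
\partial_tu^\eps=i\big(L_\eps u^\eps+N(u^\eps)\big)+f_0^\eps+(iV-\kappa a^2)u^\eps,\qquad u^\eps(0)=u_0^\eps,
\end{equation}
has a unique smooth solution on $[0,\tau]$. A subsequence converges in $C([0,\tau];L^2)$, and weakly in $\E$ at every time, to an admissible solution of \eqref{eq} with $u(0)=u_0$ and $f=f_0+(iV-\kappa a^2)u$.
\end{lemma}

\begin{proof}
Since $H^k$ is an algebra contained in $L^\infty$, there is a unique local solution. It stays smooth while its $H^k$ norm is bounded. We have $(N(u),iVu)=0$ and $2(L_\eps u,iVu)=(i[L_\eps,V]u,u)$. Together with \eqref{double}, this gives
\begin{multline}\label{enid}
E_\eps(u^\eps(t))+2\kappa\int_0^t\Big[(L_\eps(au^\eps),au^\eps)+(N(u^\eps),a^2u^\eps)\Big]dt'\\
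=E_\eps(u_0^\eps)+\int_0^t\Big[2(L_\eps u^\eps+N(u^\eps),f_0^\eps)+(Q_\eps u^\eps,u^\eps)\Big]dt',
\end{multline}
where $Q_\eps=i[L_\eps,V]-\kappa[a,[a,L_\eps]]$. The integrand on the left is bounded below, and the one on the right is at most $C(1+\en_\eps(u^\eps))$. By Gronwall's lemma, $\en_\eps(u^\eps)$ is bounded uniformly in $\eps$ and $t$. In particular $u^\eps$ exists on $[0,\tau]$.

The derivative $\partial_tu^\eps$ is bounded in $L^\infty(0,\tau;H^{-2k})$. By Ascoli's theorem and interpolation, a subsequence converges to some $u$ in $C([0,\tau];H^r\cap L^{q-1})$ for all $r<\sigma/2$. At each time, $u^\eps\to u$ weakly in $\E$, and $N(u^\eps)\to N(u)$ in $L^1$ and weakly in $L^{q/(q-1)}$. Thus $u$ is a weak solution.

The right side of \eqref{enid} converges to the same expression with $\eps=0$. Indeed, $u_0^\eps$ and $f_0^\eps$ are good approximations, $Q_0$ has order $\sigma-1$, and the contribution of $Q_\eps-Q_0$ tends to zero by \eqref{epsint}. On the left we drop the nonnegative terms with a factor $\eps$, and use weak lower semicontinuity and Fatou's lemma. We obtain \eqref{enid} for $u$ and $\eps=0$, with $\le$ in place of equality. By \eqref{double}, this is \eqref{enineq}.
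\end{proof}

To compare two solutions we use the polynomials
\begin{gather*}
G(v,w)=F(v+w)-F(v)-2N(v)\cdot w,\\
R(v,w)=N(v+w)-N(v)=\tfrac12\nabla_wG(v,w).
\end{gather*}
Let $p>0$ be the leading coefficient of $P$. Then $G-p|w|^q$ contains only terms whose degree in $w$ is between $2$ and $q-1$. So, for $v$ in a bounded set,
\begin{multline}\label{point}
\big|G-p|w|^q\big|+\big|R\cdot w-mp|w|^q\big|+|\nabla_vG|+|R-DN(v)w|\\
\le C(|w|^2+|w|^{q-1})\le\nu|w|^q+C_\nu|w|^2
\end{multline}
for every $\nu>0$.

\begin{rem}[Weak--strong uniqueness, as in \cite{Struwe}]\label{ws}
Let $u$ be admissible, let $v$ be a smooth solution with the same datum and force, and put $w=u-v$. Then $\partial_tw=i(Lw+R)$, and \eqref{enineq} gives
\begin{align*}
(Lw,w)+\int_MG\,dx&=E(u)-E(v)-2(Lv+N(v),w)\\
&\le2\int_0^t(R-DN(v)w,\partial_tv)\,dt'.
\end{align*}
Also $\|w\|^2=2\int_0^t(iR,w)\,dt'$. By \eqref{point}, $\en(w(t))\le C\int_0^t\en(w)\,dt'$, so $u=v$.
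\end{rem}

\section{Propagation of energy and unique continuation property}\label{sec3}

\subsection{A virial inequality}\label{sec31}
Assume $(\mathcal M)$. Choose an open set $U\supset M\setminus\omega$ such that $g(\nabla_\xi X,\xi)\ge c|\xi|^2$ on $\overline U$. Choose $\zeta\in C_c^\infty(U;[0,1])$ equal to $1$ near $M\setminus\omega$. Then choose $a\in C_c^\infty(\omega;[0,1])$ equal to $1$ near $\supp(1-\zeta)$. In particular $a=1$ near $M\setminus U$, which is nonempty because $\int_M\dv X\,dx=0$. Put
\[
A=X+\tfrac12\dv X,\qquad J(w)=(iAw,w).
\]
The operator $A$ is skew-symmetric, and $|J(w)|\le C\|w\|_{H^{1/2}}^2$.

\begin{lemma}\label{virial}
There are $c_1,c_2,C_1,C>0$ such that, for $0\le\eps\le1$ and all $v,w\in C^\infty(M)$ with $|v|,|\nabla v|\le1$,
\begin{align}
2(L_\eps w+R(v,w),Aw)&\ge c_1\en_\eps(w)-C_1\en_\eps(aw)-C\|w\|^2,\label{vir}\\
2(L_\eps w+R(v,w),a^2w)&\ge c_2\en_\eps(aw)-C\|aw\|^2+([a,[a,L_\eps]]w,w).\label{diss}
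\end{align}
\end{lemma}

\begin{proof}
Let $\rho\in\{\sigma,2k\}$. We have $2(\Lambda_g^\rho w,Aw)=([\Lambda_g^\rho,A]w,w)$. The principal symbol of this commutator is the derivative of $\xi(X)$ along the Hamiltonian flow of $|\xi|^\rho$, which is $\rho|\xi|^{\rho-2}g(\nabla_\xi X,\xi)$. So $[\Lambda_g^\rho,A]+Ca\Lambda_g^\rho a$ has a positive principal symbol for large $C$. G\aa rding's inequality gives
\begin{equation}\label{garding}
2(\Lambda_g^\rho w,Aw)\ge c\|w\|_{H^{\rho/2}}^2-C\|aw\|_{H^{\rho/2}}^2-C\|w\|^2 .
\end{equation}
Next, $2R\cdot Xw=X[G(v,w)]-\nabla_vG\cdot Xv$. Integrating by parts, we find
\begin{equation}\label{virnl}
2(R,Aw)=\int_M\big[(\dv X)(R\cdot w-G)-\nabla_vG\cdot Xv\big]dx .
\end{equation}
The top-order term of $R\cdot w-G$ is $(m-1)p|w|^q$, and $\dv X\ge c-Ca^q$ on $M$. By \eqref{point}, the right side of \eqref{virnl} is at least $c\|w\|_{L^q}^q-C\|aw\|_{L^q}^q-C\|w\|^2$. With \eqref{garding}, this proves \eqref{vir}.

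Inequality \eqref{diss} follows from \eqref{double}, because $R\cdot w\ge c|w|^q-C|w|^2$ and $a^2\ge a^q$.
\end{proof}

\subsection{Decay of the high frequencies}
Fix $s_0>d/2+\sigma$. By the Sobolev embedding there is $r_0\in(0,1]$ such that every solution $v$ of \eqref{free} with $\|v(t)\|_{H^{s_0}}\le r_0$ satisfies $|v|,|\nabla v|,|\partial_tv|\le1$. Put
\[
\beta(r)=\frac{\sigma+2r}{\sigma-1}.
\]

\begin{proposition}\label{key}
Assume $(\mathcal M)$. There are $c_0>0$ and $C_0\ge1$ with the following property. Let $\kappa\ge1$, $\tau>0$ and $w_0\in\E$. Let $v$ be a smooth solution of \eqref{free} on $[0,\tau]$ with $\|v(t)\|_{H^{s_0}}\le r_0$. Then \eqref{eq} has an admissible solution $u=v+w$, with $w(0)=w_0$ and $f=-\kappa a^2w$, such that for $0\le t\le\tau$ and $r\in\{0,s_0\}$,
\begin{align}
\en(w(t))&\le C_0e^{-c_0\kappa t}\en(w_0)+C_0\kappa^{\beta(r)}\sup_{[0,t]}\|w\|_{H^{-r}}^2,\label{high}\\
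\|w(t)\|_{H^{-s_0}}&\le e^{C_0\kappa t}\Big(\|w_0\|_{H^{-s_0}}+C_0\int_0^t\en(w)\,dt'\Big).\label{low}
\end{align}
If $v=0$, then also $\|w(t)\|\le\|w_0\|$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{exist} with $V=0$, $u_0^\eps=v(0)+w_0^\eps$ and $f_0^\eps=\kappa a^2v-i\eps\Lambda_g^{2k}v$, where $w_0^\eps$ is a good approximation of $w_0$. In Steps 1 and 2 we write $w$ for $u^\eps-v$. It is a smooth solution of
\[
\partial_tw=i\big(L_\eps w+R(v,w)\big)-\kappa a^2w .
\]

\smallskip
\noindent\textbf{Step 1. Two identities.}
Put $W=(L_\eps w,w)+\int_MG(v,w)\,dx$. Since $(i(Xa)w,aw)=0$, we have $(iAw,a^2w)=J(aw)$. Therefore
\begin{align}
\frac d{dt}J(w)&=2(L_\eps w+R,Aw)-2\kappa J(aw),\label{dJ}\\
\frac d{dt}W&=\int_M\nabla_vG\cdot\partial_tv\,dx-2\kappa(L_\eps w+R,a^2w).\label{dW}
\end{align}
By \eqref{point}, the integral in \eqref{dW} is at most $\nu\en_\eps(w)+C_\nu\|w\|^2$. By interpolation, the same bound holds for $|([a,[a,L_\eps]]w,w)|$. Since $\kappa\ge1$, Lemma \ref{virial} gives
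\begin{align*}
\frac d{dt}J(w)&\ge c_1\en_\eps(w)-C_1\en_\eps(aw)-C\kappa\|w\|_{H^{1/2}}^2,\\
\frac d{dt}W&\le-c_2\kappa\,\en_\eps(aw)+2\nu\kappa\,\en_\eps(w)+C_\nu\kappa\|w\|^2 .
\end{align*}

\smallskip
\noindent\textbf{Step 2. A Lyapunov functional.}
Take $\eta=c_2/C_1$ and $\nu=\eta c_1/4$, and put $\mathcal L=W-\eta\kappa J(w)$. The terms containing $\en_\eps(aw)$ cancel, so
\[
\mathcal L'\le-\tfrac12\eta c_1\kappa\,\en_\eps(w)+C\kappa^2\|w\|_{H^{1/2}}^2 .
\]
Splitting the spectrum of $(1-\Delta_g)^{1/2}$ at $(\kappa/\nu')^{1/(\sigma-1)}$, we see that for every $\nu'>0$,
\[
\|w\|^2\le\kappa\|w\|_{H^{1/2}}^2\le\nu'\|w\|_{H^{\sigma/2}}^2+C_{\nu'}\kappa^{\beta(r)}\|w\|_{H^{-r}}^2 .
\]
This is where $\sigma>1$ is needed. Let $Z(t)=\kappa^{\beta(r)}\sup_{[0,t]}\|w\|_{H^{-r}}^2$. Taking $\nu'$ small and using \eqref{point}, we obtain
\[
c\,\en_\eps(w)-CZ\le\mathcal L\le C\en_\eps(w)+CZ,\qquad\mathcal L'\le-c\kappa\,\en_\eps(w)+C\kappa Z .
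\]
The constants do not depend on $\kappa$, $\tau$, $\eps$ or $v$. Thus $\mathcal L'\le-c_0\kappa\mathcal L+C\kappa Z$. As $Z$ is nondecreasing, $\mathcal L(t)\le e^{-c_0\kappa t}\mathcal L(0)+CZ(t)$. This is \eqref{high} with $\en_\eps$ in place of $\en$. If $v=0$, we also have $\frac d{dt}\|w\|^2=-2\kappa\|aw\|^2\le0$. Both estimates pass to the limit given by Lemma \ref{exist}.

\smallskip
\noindent\textbf{Step 3. The low frequencies.}
Now let $w$ denote the limit. Since $H^{s_0}$ is an algebra, multiplication by $DN(v)$ is bounded on $H^{-s_0}$. Moreover $L^1\subset H^{-s_0}$. So \eqref{point} gives
\[
\|R(v,w)\|_{H^{-s_0}}\le C\|w\|_{H^{-s_0}}+C\en(w).
\]
The group $e^{itL}$ is unitary on $H^{-s_0}$. Duhamel's formula and Gronwall's lemma yield \eqref{low}.
\end{proof}

\subsection{Unique continuation property}
The following fact is known \cite{FGKU}. We include a proof of the version that we need.

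\begin{proposition}\label{anti}
Let $\sigma\notin2\mathbb N$ and let $O\subset M$ be open and nonempty. If $y\in\mathcal D'(M)$ and $y=Ly=0$ in $O$, then $y=0$. Consequently, the functions $-iL\varphi+\varphi_1$ with $\varphi,\varphi_1\in C_c^\infty(O)$ are dense in $H^s(M)$, for every $s$.
\end{proposition}

\begin{proof}
Let $\mu_j$ be the distinct eigenvalues of $-\Delta_g$, and let $\Pi_j$ be the spectral projections. Fix $\varphi\in C_c^\infty(O)$ and put $b_j=\int_M(\Pi_jy)\varphi\,dx$. Then $\sum_j(1+\mu_j)^n|b_j|<\infty$ for every $n$. Since $\Delta_g$ is local,
\begin{equation}\label{mom}
\sum_jb_j\mu_j^n=\sum_jb_j\mu_j^{n+\sigma/2}=0,\qquad n=0,1,2,\dots
\end{equation}
By finite speed of propagation, the bounded function $\sum_jb_j\cos(r\sqrt{\mu_j})$ vanishes for small $|r|$. Integrating it against $(4\pi t)^{-1/2}e^{-r^2/4t}$ shows that $\Phi(t)=\sum_jb_je^{-t\mu_j}$ satisfies $|\Phi(t)|\le Ce^{-c/t}$ for $t>0$.

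For a non-integer $z>0$ and $\mu\ge0$,
\[
\int_0^\infty\Big(e^{-t\mu}-\sum_{0\le l<z}\frac{(-t\mu)^l}{l!}\Big)\frac{dt}{t^{z+1}}=\Gamma(-z)\mu^z,
\]
and the integral of the absolute value is $C_z\mu^z$. Take $z=n+\sigma/2$ and $\mu=\mu_j$, multiply by $b_j$, and sum over $j$. By \eqref{mom} and the substitution $t=1/x$,
\[
\int_0^\infty\Phi(1/x)\,x^{\sigma/2-1}x^n\,dx=0,\qquad n=0,1,2,\dots
\]
The Fourier transform of $\mathbf 1_{x>0}\Phi(1/x)x^{\sigma/2-1}$ is holomorphic in a strip, and all its derivatives vanish at $0$. Hence $\Phi=0$, and all $b_j$ vanish. As $\varphi$ was arbitrary, each eigenfunction $\Pi_jy$ vanishes in $O$. By Aronszajn's theorem \cite{Aronszajn} it vanishes on the connected manifold $M$, so $y=0$.

Finally, a distribution that annihilates all the functions $-iL\varphi+\varphi_1$ satisfies $y=Ly=0$ in $O$. The density follows from the Hahn--Banach theorem.
\end{proof}

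\section{Stabilization in the energy space}\label{sec4}

To prove Theorem \ref{T1} we must remove the term $\|w\|^2$ from \eqref{vir}. For even $\sigma$ this is done by choosing the vector field.

\begin{lemma}\label{coer}
In cases (b) and (c) of $(\mathcal M^+)$, one can choose $X$ and $U$ as in Section \ref{sec31} so that
\begin{equation}\label{dagger}
(Lw+N(w),Aw)\ge c\,\en(w)\qquad\text{for all }w\in C_c^\infty(U).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{virnl} with $v=0$,
\begin{equation}\label{press}
2(N(w),Aw)=\int_M(\dv X)\,\pi(|w|^2)\,dx,
\end{equation}
where $\pi(r)=rP'(r)-P(r)\ge cr^m-Cr$.

\emph{Case (b).} Choose $U\supset M\setminus\omega$ with $\nabla^2\phi\ge cg$ on $\overline U$. We replace $\nabla\phi$ by $X=\nabla e^{2\lambda\phi}$, with $\lambda$ large. This field also satisfies the condition of Section \ref{sec31} on $\overline U$. Put
\[
y=e^{\lambda\phi}w,\qquad \mathsf S=-\Delta_g-\lambda^2|\nabla\phi|^2,\qquad \mathsf A=\lambda(2\nabla\phi\cdot\nabla+\Delta_g\phi).
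\]
Then $e^{\lambda\phi}Lw=(\mathsf S+\mathsf A)y$ and $Aw=e^{\lambda\phi}\mathsf Ay$. Hence $(Lw,Aw)\ge(\mathsf Sy,\mathsf Ay)$, and integration by parts gives
\[
(\mathsf Sy,\mathsf Ay)=\int_M\Big[2\lambda\nabla^2\phi(\nabla y,\nabla\bar y)+2\lambda^3\nabla^2\phi(\nabla\phi,\nabla\phi)|y|^2-\frac\lambda2(\Delta_g^2\phi)|y|^2\Big]dx .
\]
Let $I_\lambda=\lambda\|\nabla y\|^2+\lambda^3\|y\nabla\phi\|^2$. Then
\[
c\|y\|^2\le\int_M(\Delta_g\phi)|y|^2dx\le2\|\nabla y\|\,\|y\nabla\phi\|\le\lambda^{-2}I_\lambda .
\]
Moreover $\dv X=e^{2\lambda\phi}(2\lambda\Delta_g\phi+4\lambda^2|\nabla\phi|^2)$ is positive on $\overline U$. By \eqref{press},
\begin{align*}
(Lw+N(w),Aw)&\ge cI_\lambda-C\lambda\|y\|^2-C\lambda^2\|y\nabla\phi\|^2+c_\lambda\|w\|_{L^q}^q\\
&\ge(c-C/\lambda)I_\lambda+c_\lambda\|w\|_{L^q}^q,
\end{align*}
where $c_\lambda>0$, and $c,C$ do not depend on $\lambda$. Fixing a large $\lambda$ gives \eqref{dagger}.

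\emph{Case (c).} Cover $M$ by finitely many small balls $O_l$, and choose fields $X_l$ with $g(\nabla_\xi X_l,\xi)>0$ on $\overline{O_l}$. For instance, take the gradient of the squared distance to the center, cut off away from $\overline{O_l}$. Apply \eqref{vir} with the control region $M\setminus\overline{O_l}$. For the multiplier $A_l$ of $X_l$ we get
\[
(Lw+N(w),A_lw)\ge c\,\en(w)-C\|w\|^2,\qquad w\in C_c^\infty(O_l),
\]
with constants independent of $l$. By the H\"older and Sobolev inequalities, there is $\ell_0>0$ such that $C\|w\|^2\le\frac c2\en(w)$ whenever $\supp w$ has diameter less than $\ell_0$. We also take $\ell_0$ smaller than a Lebesgue number of the cover.

Surround the pieces of $M\setminus\omega$ by open sets $U_j$ of diameter less than $\ell_0$, with disjoint closures. Each $\overline{U_j}$ lies in some $O_{l(j)}$. Put $U=\bigcup_jU_j$, and choose $X$ equal to $X_{l(j)}$ near $\overline{U_j}$. Since $L$ is a differential operator, the left side of \eqref{dagger} is the sum of the contributions of the $U_j$. This proves \eqref{dagger}.
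\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Choose $\zeta$ and $a$ as in Section \ref{sec31}, using Lemma \ref{coer} in cases (b) and (c). Let $u=u^\eps$ solve \eqref{reg} on $[0,\infty)$ with $\kappa=1$, $V=0$ and $f_0^\eps=0$. Identities \eqref{dJ} and \eqref{dW} hold with $v=0$, $w=u$, $R=N(u)$ and $W=E_\eps(u)$.

\smallskip
\noindent\textbf{Claim.} There is a quadratic form $\tilde J$, with $|\tilde J(u)|\le C\|u\|_{H^{1/2}}^2$, such that for small $\eps$,
\begin{equation}\label{claim}
\frac d{dt}\tilde J(u)\ge c_3\en_\eps(u)-C_3\en_\eps(au).
\end{equation}

In cases (b) and (c) take $\tilde J=J$. Since $u-\zeta u=(1-\zeta)au$, we have $\en(u)\le C\en(\zeta u)+C\en(au)$. Replacing $u$ by $\zeta u$ changes $2(Lu,Au)=([L,A]u,u)$ by at most $C\|u\|_{H^{\sigma/2}}\|au\|_{H^{\sigma/2}}$. It changes \eqref{press} by at most $C\en(au)$, because $a=1$ wherever $\zeta\neq1$. So \eqref{dagger} gives
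\[
(Lu+N(u),Au)\ge c\,\en(u)-C\en(au).
\]
Add $\eps/2$ times \eqref{garding} with $\rho=2k$, and absorb the term $C\eps\|u\|^2$. Since $|J(au)|\le C\en(au)$, identity \eqref{dJ} gives \eqref{claim}.

In case (a), let $O$ be a nonempty open set on which $a=1$. Choose a sequence $\varphi_j\in C_c^\infty(O)$ such that $(y,\varphi_j)=0$ for all $j$ implies $y=0$ in $O$, for every distribution $y$. Put $x_j=(u,\varphi_j)$ and $y_j=(iLu,\varphi_j)$. For every $\nu>0$ there is $n$ such that
\[
\|u\|^2\le\nu\|u\|_{H^{\sigma/2}}^2+n\Big(\|au\|^2+\sum_{j\le n}y_j^2\Big)\qquad\text{for all }u\in H^{\sigma/2}.
\]
Otherwise, Rellich's theorem would give a function with $\|u\|=1$ and $u=Lu=0$ in $O$, contradicting Proposition \ref{anti}. Hence \eqref{vir} and \eqref{dJ} give, for some $n$ and $B_1$,
\[
\frac d{dt}J(u)\ge\frac{c_1}2\en_\eps(u)-C\en_\eps(au)-B_1\sum_{j\le n}y_j^2 .
\]
Let $\mathbf n(u)=\|u\|+\|u\|_{L^q}^{q-1}$. The operator $\Lambda_g^{2k}$ is local and $a=1$ on $O$. So the equation gives, for $j\le n$,
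\[
|x_j|\le C\|au\|,\quad|y_j|\le C\|u\|,\quad|x_j'-y_j|\le C\mathbf n(au),\quad|y_j'|\le C\mathbf n(u).
\]
By Young's inequality and $\|\cdot\|\le C\|\cdot\|_{L^q}$, we get $(x_jy_j)'\ge y_j^2-\nu'\en(u)-C_{\nu'}\en(au)$ for every $\nu'>0$. Thus $\tilde J=J+B_1\sum_{j\le n}x_jy_j$ satisfies \eqref{claim}, and the claim is proved.

\smallskip
Next, for every $\nu>0$,
\[
|([a,[a,L]]u,u)|\le\nu\|u\|_{H^{\sigma/2}}^2+C_\nu\|au\|^2 .
\]
This also follows by contradiction: the form on the left is weakly sequentially continuous on $H^{\sigma/2}$, and by \eqref{double} it vanishes when $au=0$. Together with \eqref{epsint}, \eqref{diss} and \eqref{dW}, this yields, for small $\eps$,
\[
\frac d{dt}E_\eps(u)\le-c_2\en_\eps(au)+2\nu\en_\eps(u)+C_\nu\|au\|^2 .
\]
We also have $\frac d{dt}\|u\|^2=-2\|au\|^2$. Take $\eta=c_2/C_3$ and $\nu=\eta c_3/4$. For large $B_2$, the functional
\[
\mathcal L=E_\eps(u)-\eta\tilde J(u)+B_2\|u\|^2
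\]
is comparable to $\en_\eps(u)$ and satisfies $\mathcal L'\le-\frac12\eta c_3\en_\eps(u)$. Hence $\en_\eps(u^\eps(t))\le Ce^{-ct}\en_\eps(u_0^\eps)$, with constants independent of $\eps$ and $u_0$. Lemma \ref{exist} and a diagonal argument finish the proof.
\end{proof}

\section{Exact controllability in the energy space}\label{sec5}

In this section we fix a nonnegative $\theta\in C_c^\infty((0,1))$ with integral $1$, and we put $\theta_\tau(t)=\tau^{-1}\theta(t/\tau)$.

\subsection{Controllability for regular data}
We start with the standard local result. It rests on \cite[Theorem 1]{Macia}: if $\sigma>1$ and the open set $\omega_0$ satisfies (GCC), then for every $T>0$,
\begin{equation}\label{obs}
\|y\|^2\le C_T\int_0^T\|e^{itL}y\|_{L^2(\omega_0)}^2dt,\qquad y\in L^2(M).
\end{equation}

\begin{proposition}\label{locreg}
Let $\omega$ satisfy (GCC), let $s>d/2$ and $T>0$, and let $P$ be any real polynomial. If $\|u_0\|_{H^s}$ is small enough, there are $u,f\in C([0,T];H^s)$ solving \eqref{eq}, with $f$ supported in a compact subset of $\omega$, $u(0)=u_0$ and $u(T)=0$.
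\end{proposition}

\begin{proof}
Multiplying $u$ and $f$ by $e^{-itP'(0)}$, we may assume that $P'(0)=0$. By compactness, some open set $\omega_0\Subset\omega$ satisfies (GCC). Choose a real $a_0\in C_c^\infty(\omega)$ equal to $1$ on $\omega_0$. By \eqref{obs}, the operator $\mathcal K=\int_0^Te^{-itL}a_0^2e^{itL}dt$ is invertible on $L^2$. With $D=(1-\Delta_g)^{s/2}$,
\[
D\mathcal KD^{-1}=\mathcal K+\int_0^Te^{-itL}[D,a_0^2]D^{-1}e^{itL}dt .
\]
The last term maps $L^2$ boundedly into $H^1$, so it is compact on $L^2$. Thus $\mathcal K$ is Fredholm of index zero on $H^s$. It is injective, hence invertible on $H^s$.

For $u\in C([0,T];H^s)$ define
\begin{gather*}
f_u(t)=-a_0^2e^{itL}\mathcal K^{-1}\Big(u_0+i\int_0^Te^{-it'L}N(u)\,dt'\Big),\\
\mathcal Tu(t)=e^{itL}u_0+\int_0^te^{i(t-t')L}\big(iN(u)+f_u\big)dt'.
\end{gather*}
Then $\mathcal Tu(T)=0$. On the ball of radius $r\le1$ of $C([0,T];H^s)$, the map $\mathcal T$ is bounded by $C\|u_0\|_{H^s}+Cr^3$ and has Lipschitz constant $Cr^2$. It has a fixed point if $r$, and then $\|u_0\|_{H^s}$, are small.
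\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
By time reversal, it suffices to reach $0$ from $u_0$ in an arbitrarily short time. By Proposition \ref{locreg}, it then suffices to reach any given neighborhood of $0$ in $H^s$ in an arbitrarily short time.

By Proposition \ref{anti}, there are $\varphi,\varphi_1\in C_c^\infty(\omega)$ such that $\psi=-iL\varphi+\varphi_1$ is as close to $u_0$ in $H^s$ as we wish. Solve
\[
\partial_tz=i(Lz+N(z))-\theta_\tau\psi,\qquad z(0)=u_0 .
\]
The source is bounded in $L^1(0,\tau;H^s)$ uniformly in $\tau$. So, for small $\tau$, the solution exists on $[0,\tau]$ and is uniformly bounded in $H^s$. Duhamel's formula shows that $z(\tau)\to u_0-\psi$ in $H^s$ as $\tau\to0$. The function $u=z+\theta_\tau\varphi$ agrees with $z$ at times $0$ and $\tau$, and it solves \eqref{eq} with
\[
f=\theta_\tau'\varphi-\theta_\tau\varphi_1+i\big(N(z)-N(z+\theta_\tau\varphi)\big).
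\]
This force belongs to $C([0,\tau];H^s)$ and is supported in $\supp\varphi\cup\supp\varphi_1$.
\end{proof}

For $s=s_0$, the solutions constructed in this subsection satisfy \eqref{enineq} with equality. In particular they are admissible.

\subsection{Regularization by the control}
The next proposition is the central step of the paper.

\begin{proposition}\label{regul}
Assume $(\mathcal M)$ and let $T>0$. There is $C_T$ such that every $u_0\in\E$ with $\en(u_0)$ small enough can be steered, in some time $t_*\le T$, to a state $v_*\in C^\infty(M)$ with $\|v_*\|_{H^{s_0}}\le C_T\,\en(u_0)^{1/2}$.
\end{proposition}

\begin{proof}
We may assume that $u_0\ne0$. Put $\beta=\beta(s_0)$ and $\vartheta=2^{-q-3}$. Fix $\Theta\ge1$ with $C_0e^{-c_0\Theta}\le\vartheta$.

\smallskip
\noindent\textbf{Step 1. One interval.}
We claim that there is $\eta_0\in(0,1]$ with the following property. In Proposition \ref{key}, let $\tau=\Theta/\kappa$, and suppose that for some $\alpha>0$,
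\begin{equation}\label{hyp}
\en(w_0)\le\alpha,\qquad\|w_0\|_{H^{-s_0}}^2\le\eta_0\kappa^{-\beta}\alpha,\qquad\alpha\le\eta_0\kappa^{-\beta}.
\end{equation}
Then
\begin{equation}\label{concl}
\sup_{[0,\tau]}\en(w)\le(C_0+1)\alpha,\qquad\en(w(\tau))\le2\vartheta\alpha .
\end{equation}

Indeed, the function $Z(t)=C_0\kappa^\beta\sup_{[0,t]}\|w\|_{H^{-s_0}}^2$ is continuous, and $Z(0)\le C_0\eta_0\alpha$. As long as $Z(t)\le\vartheta\alpha$, estimate \eqref{high} gives $\en(w)\le(C_0+1)\alpha$ on $[0,t]$. Since $t\le\kappa t\le\Theta$, estimate \eqref{low} then gives
\[
Z(t)\le C_\Theta\kappa^\beta\big(\|w_0\|_{H^{-s_0}}^2+\alpha^2\big)\le2C_\Theta\eta_0\alpha,
\]
where $C_\Theta\ge C_0$ depends only on $C_0$ and $\Theta$. Choose $\eta_0$ with $2C_\Theta\eta_0<\vartheta$. By continuity, $Z\le\vartheta\alpha$ on $[0,\tau]$, and \eqref{concl} follows from \eqref{high}.

\smallskip
\noindent\textbf{Step 2. The parameters.}
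Let $\kappa_0=2\Theta/\min(T,1)$ and $\alpha_0=2^q\en(u_0)$. For $n\ge0$ put
\[
\kappa_n=\kappa_0(n+1)^2,\quad\alpha_n=4^{-n}\alpha_0,\quad\lambda_n=(\kappa_n^\beta/\eta_0)^{1/2},\quad t_n=\sum_{l<n}\frac\Theta{\kappa_l}.
\]
Then $t_n$ increases to some $t_*\le\min(T,1)$. The sequences $\kappa_n$ and $\lambda_n$ grow polynomially and do not depend on $u_0$. Hence
\begin{equation}\label{sum}
\sum_n\lambda_n^j\alpha_n^{1/2}\le C_{j,T}\,\alpha_0^{1/2}\qquad\text{for every }j\ge0.
\end{equation}
For the same reason, $\alpha_n\le\eta_0\kappa_n^{-\beta}$ for all $n$, provided that $\alpha_0$ is small.

\smallskip
\noindent\textbf{Step 3. The induction.}
Suppose that $u$ has been constructed on $[0,t_n]$, and that
\[
u(t_n)=v_n^-+w_n^-,\qquad v_n^-\in C^\infty(M),\qquad\en(w_n^-)\le2^{-q}\alpha_n .
\]
For $n=0$ this holds with $v_0^-=0$ and $w_0^-=u_0$. We split the same state in a new way:
\[
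v_n^+=v_n^-+S_{\lambda_n}w_n^-,\qquad w_n^+=(1-S_{\lambda_n})w_n^- .
\]
On $[t_n,t_{n+1}]$, let $v$ be the solution of \eqref{free} that starts from $v_n^+$.

We check that $v$ exists and stays small. As long as $\|v\|_{H^{s_0}}\le r_0$, we have $|v|\le1$. The tame product estimate then gives $\|N(v)\|_{H^j}\le C_j\|v\|_{H^j}$ for all $j\ge s_0$. So $\|v\|_{H^j}$ grows at an exponential rate of at most $C_j$ between the times $t_l$. At $t_l$, by \eqref{smooth}, $v$ jumps by at most $C_j\lambda_l^j\alpha_l^{1/2}$ in $H^j$. Since $t_*\le1$, \eqref{sum} gives
\begin{equation}\label{vbound}
\|v(t)\|_{H^j}\le C_je^{C_j}\sum_{l\le n}\lambda_l^j\alpha_l^{1/2}\le C_{j,T}'\,\alpha_0^{1/2},\qquad j\ge s_0 .
\end{equation}
We require $C_{s_0,T}'\alpha_0^{1/2}\le r_0/2$. By continuity, $v$ then exists on $[t_n,t_{n+1}]$, is smooth, and satisfies \eqref{vbound} there.

By \eqref{smooth} and $s_0\ge1$, the function $w_n^+$ satisfies \eqref{hyp} with $\kappa=\kappa_n$ and $\alpha=\alpha_n$. Proposition \ref{key} continues $u=v+w$ to $[t_n,t_{n+1}]$, with $w(t_n)=w_n^+$ and $f=-\kappa_na^2w$. Let $v_{n+1}^-$ and $w_{n+1}^-$ be the final values of $v$ and $w$. By \eqref{concl}, $\en(w_{n+1}^-)\le2\vartheta\alpha_n=2^{-q}\alpha_{n+1}$. This closes the induction.

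\smallskip
\noindent\textbf{Step 4. The limit $t\to t_*$.}
In every $H^j$, the function $v$ has summable jumps, and its time derivative is uniformly bounded between them. So $v(t)$ converges in $C^\infty(M)$ to some $v_*$, which satisfies \eqref{vbound}. On $[t_n,t_{n+1}]$, estimate \eqref{concl} gives
\[
\|w\|_\E\le C\alpha_n^{1/q},\qquad\|f\|_\E\le C\kappa_n\alpha_n^{1/q},
\]
and both bounds tend to $0$. Hence $f\in L^\infty(0,t_*;\E)$, and $u(t)\to v_*$ in $\E$. The force is supported in $\supp a$. Inequality \eqref{enineq} holds for $t<t_*$ by concatenation, and at $t_*$ by passing to the limit.
\end{proof}

\subsection{Controllability for small mass}
With decreasing gains, the same damping reduces a large energy in a time that does not depend on that energy.

\begin{lemma}\label{down}
Assume $(\mathcal M)$.
\begin{itemize}
\item[(i)] For all $T,\alpha>0$ there is $\delta>0$ such that every $u_0\in\E$ with $\|u_0\|\le\delta$ can be steered, in time at most $T$, to a state with $\en\le\alpha$.
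\item[(ii)] There are $T_1$ and $R_1$ such that every $u_0\in\E$ can be steered, in time at most $T_1$, to a state with $\en\le R_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma=\beta(0)$, and let $\Theta$ be as above. By Proposition \ref{key} with $v=0$ and $r=0$, any $y\in\E$ can be steered in time $\Theta/\kappa$ to a state $y'$ with
\[
\en(y')\le\tfrac14\en(y)+C_0\kappa^\gamma\|y\|^2,\qquad\|y'\|\le\|y\| .
\]

(i) For $j\ge1$ define $\kappa_j$ by $C_0\kappa_j^\gamma\delta^2=2^{j-2}\alpha$. If $\delta$ is small, then all $\kappa_j\ge1$ and $\sum_j\Theta/\kappa_j\le T$. The gain $\kappa_j$ takes a state with $\en\le2^j\alpha$ and $L^2$ norm at most $\delta$ to a state with $\en\le2^{j-1}\alpha$ and $L^2$ norm at most $\delta$. Choose $n\ge1$ with $\en(u_0)\le2^n\alpha$, and apply the gains $\kappa_n,\dots,\kappa_1$ in turn.

(ii) Since $q\ge4$, the bound $\en(y)\le2^j$ with $j\ge0$ implies $\|y\|^2\le C2^{j/2}$. Define $\kappa_j$ by $C_0C\kappa_j^\gamma2^{j/2}=2^{j-2}$, and choose $j_0\ge0$ such that $\kappa_j\ge1$ for $j>j_0$. The same descent works with $R_1=2^{j_0}$ and $T_1=\sum_{j>j_0}\Theta/\kappa_j<\infty$.
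\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Recall that $(\mathcal M)$ implies (GCC). By Proposition \ref{locreg}, every state in some ball around $0$ in $H^{s_0}$ can be steered to $0$ in time $T/3$. By Proposition \ref{regul}, there is $\alpha>0$ such that every state with $\en\le\alpha$ can be steered into this ball in time at most $T/3$. Let $\delta$ be given by Lemma \ref{down}(i) for $T/3$ and $\alpha$. We concatenate the three solutions, and extend the result by zero up to time $T$.
\end{proof}

\subsection{Controllability for large data}
It remains to make the mass small. The force used for Theorem \ref{T4} cancels nonlinear terms, so it need not belong to $\E$ when the solution is rough. We replace this cancellation by a strong potential.

\begin{proposition}\label{pulse}
Let $\sigma\notin2\mathbb N$ and let $\omega$ be any nonempty open set. For all $T,\delta>0$, every $u_0\in\E$ can be steered, in time at most $T$, to a state of $L^2$ norm at most $\delta$.
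\end{proposition}

\begin{proof}
\textbf{Step 1. The force.}
Choose small concentric geodesic balls $O_1\Subset O_2\Subset O_3\Subset\omega$ with $\|u_0\|_{L^2(O_3)}\le\delta/4$. Choose a real $b\in C^\infty(M)$ with $b=1$ on $O_1$ and $\{b\ne0\}=O_2$. Choose $\chi\in C_c^\infty(O_3;[0,1])$ equal to $1$ on $O_2$. By Proposition \ref{anti}, there are $\varphi,\varphi_1\in C_c^\infty(O_1)$ with $\|u_0+iL\varphi-\varphi_1\|\le\delta/4$. The smooth function $\psi=-i(1-\chi)L\varphi$ vanishes on $O_2$, and
\begin{equation}\label{psi}
\|u_0-\psi\|=\|\chi u_0+(1-\chi)(u_0+iL\varphi-\varphi_1)\|\le\delta/2 .
\end{equation}

Let $0<\tau\le1$ and $\mu\ge1$, and put $v=\theta_\tau\varphi$. Fix a good approximation $z_0=u_0^\eps$ of $u_0$, and let $z$ solve
\begin{equation}\label{zeq}
\partial_tz=i\big(L_\eps z+N(z+v)+\mu b^2(z-z_0)\big)-\theta_\tau\psi,\qquad z(0)=z_0 .
\end{equation}
Equivalently, $u^\eps=z+v$ solves \eqref{reg} with $\kappa=0$, $V=\mu b^2$ and
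\[
f_0^\eps=\partial_tv-iL_\eps v-\theta_\tau\psi-i\mu b^2(v+u_0^\eps).
\]
For fixed $\tau$ and $\mu$, Lemma \ref{exist} gives an admissible solution $u$ on $[0,\tau]$. It starts from $u_0$, and its force is
\[
f=\theta_\tau'\varphi-i\theta_\tau\chi L\varphi+i\mu b^2(u-v-u_0).
\]
This force belongs to $L^\infty(0,\tau;\E)$ and is supported in $O_3$.

\smallskip
\noindent\textbf{Step 2. An energy bound independent of $\tau$.}
Put
\begin{gather*}
Y=E_\eps(z)+C_*+\mu\|b(z-z_0)\|^2\ge1,\\
\mathcal D(t,z)=\int_M\big[F(z+v(t))-F(z)-F(z_0+v(t))+F(z_0)\big]dx .
\end{gather*}
The gradient of $Y+\mathcal D$ with respect to $z$ is twice the expression that multiplies $i$ in \eqref{zeq}. Since $\psi$ vanishes wherever $b\ne0$ or $v\ne0$, we obtain
\begin{equation}\label{dY}
\frac d{dt}(Y+\mathcal D)=\partial_t\mathcal D-2\theta_\tau(L_\eps z+N(z),\psi)\le\partial_t\mathcal D+C\theta_\tau Y .
\end{equation}
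Here $\partial_t\mathcal D$ is the derivative at fixed $z$. The constant $C$ depends on $\psi$, but not on $\tau$, $\mu$ or $\eps$.

The polynomial $F(z+v)-F(z)$ has degree at most $q-1$ in $z$, and it vanishes outside $O_1$. With $\Xi=1+|z|+|z_0|$, the mean value theorem gives
\[
|\mathcal D|+|\partial_t\mathcal D|\le C_\tau\int_{O_1}\Xi^{q-2}|z-z_0|\,dx .
\]
For every $\nu>0$ we have $\Xi^{q-2}|z-z_0|\le\nu\Xi^q+C_\nu|z-z_0|^2$. This follows from $|z-z_0|\le\Xi$ when $\Xi\ge1/\nu$, and from Young's inequality otherwise. Moreover $\int_M\Xi^qdx\le CY$, with $C$ depending on $u_0$. Therefore
\[
|\mathcal D|+|\partial_t\mathcal D|\le C_\tau(C\nu+C_\nu/\mu)Y\le Y/2,
\]
if we first take $\nu$ small and then $\mu=\mu(\tau)\ge1/\tau$ large. This choice does not depend on $\eps$. Now $Y\le2(Y+\mathcal D)$, and \eqref{dY} gives
\[
\frac d{dt}(Y+\mathcal D)\le(1+2C\theta_\tau)(Y+\mathcal D).
\]
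We have $\int\theta_\tau\,dt=1$, and $Y+\mathcal D=E_\eps(u_0^\eps)+C_*$ at $t=0$. So $Y$ is bounded on $[0,\tau]$, uniformly in $\tau$ and $\eps$. Letting $\eps\to0$, we find a constant $C'$, independent of $\tau$, such that
\begin{equation}\label{ubound}
\sup_{[0,\tau]}\en(u-v)\le C',\qquad\|b(u(\tau)-u_0)\|^2\le C'\tau .
\end{equation}

\smallskip
\noindent\textbf{Step 3. The limit $\tau\to0$.}
Let $y_\tau=u(\tau)$ be the final state. Since $v(\tau)=0$, the family $y_\tau$ is bounded in $\E$, and so it is relatively compact in $L^2$. Outside $\overline{O_2}$ we have
\[
\partial_tu=i\big(L(u-v)+N(u-v)\big)-\theta_\tau\psi .
\]
By \eqref{ubound}, it follows that $|(y_\tau-u_0+\psi,\xi)|\le C_\xi\tau$ for every $\xi\in C_c^\infty(M\setminus\overline{O_2})$. So every limit point of $y_\tau$, as $\tau\to0$, equals $u_0-\psi$ outside $\overline{O_2}$. In $O_2$ it equals $u_0=u_0-\psi$, by the second bound in \eqref{ubound}. The sphere $\partial O_2$ has measure zero, so $y_\tau\to u_0-\psi$ in $L^2$. By \eqref{psi}, $\|y_\tau\|\le\delta$ for small $\tau$.
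\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We show that every $u_0\in\E$ can be steered to $0$ in time $T/2$. A solution that reaches $0$ earlier is extended by zero.

Suppose that $\sigma\notin2\mathbb N$, and let $T>0$. Let $\delta$ be given by Theorem \ref{T2} for the time $T/4$. We apply Proposition \ref{pulse} with $T/4$ and $\delta$, and then Theorem \ref{T2}.

Suppose that $\sigma\in2\mathbb N$. Let $\delta$ be given by Theorem \ref{T2} for the time $1$. Lemma \ref{down}(ii) leads to a state with $\en\le R_1$, in time at most $T_1$. Theorem \ref{T1} then leads to a state of $L^2$ norm at most $\delta$, in a time $T_2$ that does not depend on $u_0$. Theorem \ref{T2} leads from there to $0$. So we may take $T_0=2(T_1+T_2+1)$.

This proves (i). For (ii), we go from $0$ to $u_1$ on $[T/2,T]$ by Theorem \ref{T4} with $s=s_0$. For (iii), we steer $\overline{u_1}$ to $0$ in time $T/2$ along an admissible solution $\tilde u$, and put $u(t)=\overline{\tilde u(T-t)}$ on $[T/2,T]$.
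\end{proof}

\section{Concluding remarks and open problems}\label{sec6}

The results above show that exact controllability in the energy space does not require well-posedness there. The proofs use no Strichartz or bilinear estimate, which is why the dimension and the degree play no role. The price is the multiplier condition.

This condition has a geometric meaning. By the Hahn--Banach theorem, $(\mathcal M)$ fails exactly when there is a probability measure on the unit tangent vectors over $M\setminus\omega$ for which $g(\nabla_\xi X,\xi)$ has integral zero for every $X$. Such a measure is a stationary one-dimensional varifold. Closed geodesics are examples, and so are balanced geodesic nets, such as three meridians of $\mathbb S^2$ that meet at equal angles. The complement of a thin closed neighborhood of this net satisfies (GCC) but not $(\mathcal M)$. Our estimates only use the balance of momentum, so they cannot exclude that nonlinear interactions at the vertices keep energy on such a net.

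\medskip
\noindent\textbf{Problem 1:} In the energy-supercritical range, does Theorem \ref{T2} hold under (GCC) alone?
\medskip

For even $\sigma$ the operator is local and Proposition \ref{anti} is false. In that case we have obtained a control time that is independent of the data, but we have not shown that it is small.

\medskip
\noindent\textbf{Problem 2:} Can one take $T_0=0$ in Theorem \ref{T3} when $\sigma$ is even?
\medskip

By Theorem \ref{T2}, it would suffice to prove small-time approximate null controllability in the $L^2$ norm, for data in $\E$ and admissible solutions.

Finally, rough targets are reached in Theorem \ref{T3}(iii) by time reversal. On the second half of the interval the energy inequality therefore holds backward in time.

\medskip
\noindent\textbf{Problem 3:} Can every $u_1\in\E$ be reached from $0$ by a solution that is admissible forward in time?

\end{document}
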